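# A Sharp Threshold for Finite Formulas for the Radius of Robust Feasibility under Sign- and Permutation-Invariant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact formula of Chuong and Jeyakumar gives the radius of robust feasibility of a linear program for one uncertainty set at a time. We study how many evaluations of it are needed to approximate the radius for all uncertainty sets that are invariant under permutations and sign changes of the coordinates. For programs with $d-1$ variables and any $m\ge1$, we show that $\lfloor 2^m/(m+1)\rfloor$ evaluations at fixed polytopes give all these radii within a factor $d^{1/m}$. Conversely, every deterministic procedure with fewer than $2^m/(m+1)$ evaluations loses a factor of at least $d^{1/m}/(8(m+1))$ in the worst case, even if it chooses arbitrary convex uncertainty sets adaptively. Unless $m+1$ is a power of two, both statements apply to the same number of evaluations. Thus, the best factors for $1,3,5$ and $9$ evaluations have orders $d^{1/2},d^{1/4},d^{1/5}$ and $d^{1/6}$. The same bounds hold for the number of terms in a finite radius formula and for the number of solutions in a list that is robust for every such set.

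**Keywords** Uncertain linear program · Radius of robust feasibility · Symmetric norm · Lower bound · Varshamov–Tenengolts code

**Mathematics Subject Classification** 90C05 · 90C17 · 90C31 · 90C60

## 1 Introduction

Robust optimization protects a linear program against errors in its data by enforcing the constraints over an uncertainty set [1, 2]. The modeller has to choose both the size and the shape of this set. Boxes, balls and budget sets [3] describe different kinds of error, and the available information seldom singles out one of them.

The radius of robust feasibility addresses the choice of size: it is the supremum of the scalings of a given set for which the robust constraints remain consistent. A formula for balls was given in [4]. Chuong and Jeyakumar [5] extended it to every compact convex set with the origin in its interior, and later work treated conic and mixed-integer programs [6, 7]. In these results the shape is fixed in advance. Each new shape requires a new optimization problem and may lead to a different solution.

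This paper determines how far the formula of [5] can be improved to one that covers many shapes at once. We consider all sets that are invariant under permutations and sign changes of the coordinates. They include the ball, the cross-polytope and the box of [5], all $\ell_p$-balls and all budget sets. Some restriction is necessary, since no fixed number of evaluations suffices for all ellipsoids (Example 3.1). We count three resources: evaluations of the radius, terms of a finite formula, and solutions. For each of them, the threshold for a factor of order $d^{1/m}$ is $2^m/(m+1)$.

The last two resources are instances of the *portfolio problem*, which asks for a few points of a set that nearly minimize every symmetric norm on $\mathbb R^d$. Goel and Meyerson [8] studied single points. The closest work is that of Gupta, Moondra and Singh [9]. Extending [10], they obtain a factor $1+\varepsilon$ with $d^{O(1/\varepsilon)}$ points. They also show that a factor $O(\log d)$ can require $d^{\Omega(1/\log\log d)}$ points, and that a single point can lose a factor $\Omega(\sqrt d)$. Our bounds give

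- the exact exponent of the loss for infinitely many fixed sizes (Corollary 3.1);
- the size needed for a factor $d^\theta$, to within a factor two, for fixed $\theta\in\,]0,1[$ and large $d$ (Corollary 3.2);
- the leading constant in the exponent of the size for large constant factors (Corollary 3.3).

We know of no earlier bounds on the number of evaluations.

Our approach uses the corridors with which Kolmogorov and Tikhomirov [11] covered Lipschitz functions. The lower bound examples are in the spirit of [9, Theorem 5], and the midpoint argument of Lemma 3.1 is akin to the hiding sets of [12]. The new observation is that, once corridors may be shifted vertically, one Varshamov–Tenengolts code [13] indexes enough corridors to cover all vectors. Codes of the same length also index the hard examples, so the two bounds meet.

Section 2 gives the finite formula, and Sect. 3 proves that it is sharp. Section 4 states what remains open. A rounding lemma is proved in the Appendix.

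## 2 A Finite Formula for the Radius of Robust Feasibility

We first fix notation and recall two known results. Let $d:=n+1\ge2$. A *nominal program* has constraints $\bar a_j^\top x\le\bar b_j$, $j=1,\dots,p$, with $x\in\mathbb R^n$, and is always assumed to be feasible. Its *rows* are the vectors $v_j:=(\bar a_j,\bar b_j)\in\mathbb R^d$. The objective plays no role.

An *uncertainty set* is a compact convex set $Z\subset\mathbb R^d$ with $0\in\operatorname{int}Z$. We write $\phi_Z$ for its Minkowski function, $\sigma_Z$ for its support function and $Z^\circ$ for its polar. Put $\hat x:=(-x,1)$. A point $x$ satisfies $a^\top x\le b$ for all $(a,b)\in v_j+\alpha Z$ and all $j$ exactly when

$$v_j^\top\hat x\ge\alpha\,\sigma_Z(-\hat x),\qquad j=1,\dots,p.\tag{1}$$

The *radius of robust feasibility* $\rho(Z)$ is the supremum of those $\alpha\ge0$ for which (1) has a solution. Hence

$$\rho(Z)=\sup_x r_Z(x),\qquad r_Z(x):=\frac{\min_j v_j^\top\hat x}{\sigma_Z(-\hat x)},\tag{2}$$

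where $x$ ranges over the nominal feasible points.

A set or a norm is called *invariant* if it is unchanged by permutations and sign changes of the coordinates. Let $\mathcal Z_d$ be the family of invariant uncertainty sets. For $Z\in\mathcal Z_d$, both $\phi_Z$ and $\sigma_Z$ are invariant norms.

**Lemma 2.1** (See [5, Corollary 2.1]) *Let $K:=\operatorname{conv}\{v_1,\dots,v_p\}+\mathbb R_+(0_n,1)$. For every uncertainty set $Z$ with $Z=-Z$,*

$$\rho(Z)=\min_{z\in K}\phi_Z(z).\tag{3}$$

Let $s_k(y)$ denote the sum of the $k$ largest absolute values of the coordinates of $y\in\mathbb R^d$.

**Lemma 2.2** (Ky Fan dominance [14]) *If $s_k(u)\le s_k(y)$ for $k=1,\dots,d$, then $\|u\|\le\|y\|$ for every invariant norm.*

We now define the three tasks.

**Definition 2.1** Let $N\ge1$ be an integer and let $C\ge1$. Consider the following statements.

- **(E)** *Evaluations.* Some deterministic procedure, which knows $d$ but not the rows, does the following for every nominal program. It chooses at most $N$ uncertainty sets, adaptively and not necessarily from $\mathcal Z_d$, and is told their radii. It then returns a function $R$ with $\rho(Z)\le R(Z)\le C\rho(Z)$ for all $Z\in\mathcal Z_d$.
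- **(T)** *Terms.* For every nominal program there are $z_1,\dots,z_N\in K$ with $\min_i\phi_Z(z_i)\le C\rho(Z)$ for all $Z\in\mathcal Z_d$.
- **(S)** *Solutions.* Every nominal program has feasible points $x_1,\dots,x_N$ with $\max_i r_Z(x_i)\ge\rho(Z)/C$ for all $Z\in\mathcal Z_d$.

For each task, $\gamma_N(d)$ denotes the infimum of the factors $C$ for which the statement holds. Every assertion below about $\gamma_N(d)$ is made for each of the three tasks.

Fix an integer $m\ge1$. A *path* is a map $h:\{0,\dots,m\}\to\mathbb Z$ whose increments $\epsilon_j:=h(j)-h(j-1)$ lie in $\{0,1\}$. We extend it to $[0,m]$ by linear interpolation. Its *rank* is $\sum_{i=0}^m h(i)$, and $L(m,r)$ is the set of paths of rank $r$.

The increments determine a path up to an integer constant, and adding $1$ to a path raises its rank by $m+1$. So $L(m,r)$ is in bijection with the Varshamov–Tenengolts code

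$$\Big\{\epsilon\in\{0,1\}^m:\ \sum_{j=1}^m j\epsilon_j\equiv-r\pmod{m+1}\Big\}.$$

These $m+1$ codes partition $\{0,1\}^m$. Their smallest size $V_m^-$ and their largest size $V_m^+$ therefore satisfy

$$V_m^-\le\frac{2^m}{m+1}\le V_m^+.\tag{4}$$

**Lemma 2.3** *Let $F:[0,m]\to\mathbb R$ be nondecreasing and $1$-Lipschitz, and let $r\in\mathbb Z$. Then there are $h\in L(m,r)$ and $c\in\mathbb R$ such that*

$$h(t)\le F(t)-c\le h(t)+1\quad\text{for all }t\in[0,m].$$

*Proof* See the Appendix. □

In the rest of this section, $B:=d^{1/m}$. With each path $h$ we associate an invariant norm and its unit ball, which is a polytope:

$$\nu_h(z):=\max_{1\le k\le d}\frac{s_k(z)}{B^{h(\log_Bk)}},\qquad Z_h:=\{z:\nu_h(z)\le1\}.$$

**Lemma 2.4** *Let $r\in\mathbb Z$ and $y\in\mathbb R^d\setminus\{0\}$. Then there is $h\in L(m,r)$ such that, for every invariant norm and every $u\ne0$,*

$$\frac{\|u\|}{\nu_h(u)}\le B\,\frac{\|y\|}{\nu_h(y)}.\tag{5}$$

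*Proof* Put $s_0(y):=0$ and extend $k\mapsto s_k(y)$ to $[0,d]$ by linear interpolation. The extension is nondecreasing and concave, so $s_\tau(y)/\tau$ is nonincreasing in $\tau>0$. Hence $F(t):=\log_B s_{B^t}(y)$ is nondecreasing and $1$-Lipschitz on $[0,m]$.

Take $h$ and $c$ from Lemma 2.3 and write $\psi(k):=B^{h(\log_Bk)}$. Then

$$B^c\psi(k)\le s_k(y)\le B^{c+1}\psi(k),\qquad k=1,\dots,d.$$

The second inequality gives $\nu_h(y)\le B^{c+1}$. The first then gives $\nu_h(y)\psi(k)\le Bs_k(y)$. Consequently,

$$s_k(u)\le\nu_h(u)\psi(k)\le B\,\frac{\nu_h(u)}{\nu_h(y)}\,s_k(y),\qquad k=1,\dots,d,$$

and (5) follows from Lemma 2.2. □

For $Z\in\mathcal Z_d$, let $\kappa_h(Z):=\max_{u\in Z_h}\phi_Z(u)$. This is the least $t$ with $Z_h\subset tZ$, and it does not depend on the nominal program.

**Theorem 2.1** (Finite radius formula) *Let $L:=L(m,r)$ for some $r\in\mathbb Z$, and consider any feasible nominal program.*

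(i) *For $h\in L$, let $z_h\in K$ attain the minimum in (3) for $Z_h$. Then, for all $Z\in\mathcal Z_d$,*

$$\rho(Z)\le\min_{h\in L}\phi_Z(z_h)\le\min_{h\in L}\kappa_h(Z)\,\rho(Z_h)\le d^{1/m}\rho(Z).\tag{6}$$

(ii) *Let $\eta>0$. For $h\in L$, let $x_h$ be a feasible point with $r_{Z_h^\circ}(x_h)\ge\rho(Z_h^\circ)/(1+\eta)$. Then, for all $Z\in\mathcal Z_d$,*

$$\max_{h\in L}r_Z(x_h)\ge\frac{\rho(Z)}{(1+\eta)\,d^{1/m}}.$$

*In particular, $\gamma_N(d)\le d^{1/m}$ whenever $N\ge V_m^-$.*

*Proof* (i) The first inequality follows from (3). The second holds because $\phi_Z\le\kappa_h(Z)\nu_h$ and $\nu_h(z_h)=\rho(Z_h)$.

For the third, let $y\in K$ attain the minimum in (3) for $Z$. If $y=0$, all the radii in (6) vanish. Otherwise, Lemma 2.4 provides $h\in L$ with $\kappa_h(Z)\le B\phi_Z(y)/\nu_h(y)$. Since $\rho(Z_h)\le\nu_h(y)$, we obtain $\kappa_h(Z)\rho(Z_h)\le B\rho(Z)$.

(ii) Let $x$ be feasible, and take $h$ from Lemma 2.4 with $y:=\hat x$. The support function of $Z_h^\circ$ is $\nu_h$. By (2), the choice of $x_h$, and (5) applied to the norm $\sigma_Z$,

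$$r_Z(x_h)=r_{Z_h^\circ}(x_h)\,\frac{\nu_h(\hat x_h)}{\sigma_Z(\hat x_h)}\ge\frac{r_{Z_h^\circ}(x)}{1+\eta}\cdot\frac{\nu_h(\hat x)}{B\,\sigma_Z(\hat x)}=\frac{r_Z(x)}{(1+\eta)B}.$$

Taking the supremum over $x$ proves (ii).

For the last assertion, choose $r$ with $|L|=V_m^-$. The third expression in (6) solves task (E), the second solves (T), and (ii) with $\eta\to0$ gives the bound for (S). □

**Remark 2.1** Each $z_h$ is found by a linear program of size polynomial in $d$ and $p$, because $s_k(z)=\min_{t\ge0}\{kt+\sum_i\max(|z_i|-t,0)\}$.

**Example 2.1** (Three evaluations) Let $d=B^4$ with $B\ge2$ an integer. The words of length four with $\sum j\epsilon_j\equiv1\pmod 5$ are $1000$, $1110$ and $0101$. Up to scaling, the corresponding sets $Z_h$ are

$$\{\|z\|_\infty\le1,\ \|z\|_1\le B\},\qquad\{\|z\|_\infty\le1,\ \|z\|_1\le B^3\},\qquad\{s_B(z)\le1,\ s_{B^3}(z)\le B\}.$$

By (6), their radii, or their minimizers, give every invariant radius within a factor $d^{1/4}$.

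The minimizers for the ball, the cross-polytope and the box can do much worse. Let $d=D^6$ with $D\ge2$ an integer. Let $v_1$ have its first $D^4$ coordinates equal to $D^{-2}$ and the others zero, and let $v_2:=2(1,D^{-4},\dots,D^{-4})$.

The $\ell_1$-minimizer over $K$ is $v_1$, since $\|v_2\|_1\ge2D^2>\|v_1\|_1$. The $\ell_2$- and $\ell_\infty$-minimizers have first coordinate at most $1$, so they put weight at least $1/2$ on $v_1$. All three points therefore have $s_{D^4}\ge D^2/2$, whereas $s_{D^4}(v_2)\le4$. For the unit ball of $s_{D^4}$, they lose a factor of at least $d^{1/3}/8$.

## 3 Sharp Lower Bounds for Finite Radius Formulas

In this section we show that the number of evaluations in Theorem 2.1 is essentially the smallest possible. The first lemma says that one evaluation can detect at most one of a suitable family of additional constraints.

**Lemma 3.1** *Let $y^0,\dots,y^N\in\mathbb R^d$ have positive last coordinates. Let $P$ be the program with rows $(y^k+y^l)/2$, $k\ne l$, and let $P_l$ be $P$ with the additional row $y^l$. Then every deterministic procedure that makes at most $N$ evaluations returns the same output on $P$ and on some $P_l$.*

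*Proof* All these programs are feasible at $x=0$. Denote their radii by $\rho$ and $\rho_l$, and fix an uncertainty set $Z$. Clearly $\rho_l(Z)\le\rho(Z)$. We claim that the inequality is strict for at most one $l$.

Otherwise, there are $k\ne l$ and $\alpha$ with $\max\{\rho_k(Z),\rho_l(Z)\}<\alpha<\rho(Z)$. Let $x$ solve (1) for $P$ at this $\alpha$. Then

$$\tfrac12(y^k+y^l)^\top\hat x\ge\alpha\,\sigma_Z(-\hat x),$$

so one of the rows $y^k,y^l$ satisfies the same inequality. This gives $\rho_k(Z)\ge\alpha$ or $\rho_l(Z)\ge\alpha$, a contradiction.

Now run the procedure on $P$. By the claim, at least one of the $N+1$ programs $P_l$ has the same radius as $P$ at every set queried. On that program the procedure asks the same questions and receives the same answers. □

**Example 3.1** (General ellipsoids) Let $n=2$, and let $y^l:=(a^l,1)$ for distinct unit vectors $a^0,\dots,a^N\in\mathbb R^2$. On the set $K$ of the program $P$, the Lipschitz function $(a,b)\mapsto b-\|a\|_2$ has a positive lower bound. It is nonpositive on the line $\mathbb Ry^l$, so this line has positive distance from $K$.

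Let $Z$ be an ellipsoid centered at the origin with one semi-axis $y^l$, and let the other semi-axes tend to zero. By (3), $\rho_l(Z)\le1$, while $\rho(Z)\to\infty$. By Lemma 3.1, no fixed number of evaluations gives a finite factor for all ellipsoids.

**Theorem 3.1** (Lower bound) *Let $m,q,N\ge1$ be integers and let $d\ge2^m$. If*

$$N<V_m^+\Big/\binom{2m+2q}{2q-2},\tag{7}$$

*then*

$$\gamma_N(d)\ge\frac{q\,\lfloor d^{1/m}\rfloor}{4(m+1)}.\tag{8}$$

*The bound already holds for programs with at most $N^2+1$ rows, all of them nonnegative, and with accuracy required only for polytopes in $\mathcal Z_d$.*

For $q=1$, condition (7) reads $N<V_m^+$.

*Proof* Throughout this proof, $B:=\lfloor d^{1/m}\rfloor\ge2$.

**[Separated paths]** Choose $r$ with $|L(m,r)|=V_m^+$. For $g,h\in L(m,r)$, put

$$e(h,g):=\sum_{i=0}^m\max\{h(i)-g(i),0\}.$$

The ranks are equal, so $e(h,g)=e(g,h)=\frac12\sum_i|h(i)-g(i)|$. If $e(h,g)<q$, then $h-g$ is a sum of at most $2q-2$ of the $2m+2$ signed unit vectors of $\mathbb Z^{m+1}$, repetitions allowed. For fixed $g$, there are at most $\binom{2m+2q}{2q-2}$ such paths $h$, including $g$ itself.

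By (7), greedy selection yields a set $\mathcal A\subset L(m,r)$ with $|\mathcal A|=N+1$ and $e(h,g)\ge q$ for all distinct $g,h\in\mathcal A$.

**[Vectors and norms]** For $h\in\mathcal A$, define

$$S_h(t):=\min_{0\le i\le m}B^{h(i)}\big(1+tB^{-i}\big),\qquad t\ge0.$$

This function is positive, concave and strictly increasing. Let $y^h_1:=S_h(1)$ and $y^h_k:=S_h(k)-S_h(k-1)$ for $k=2,\dots,d$. The coordinates of $y^h$ are positive and nonincreasing, so $s_k(y^h)=S_h(k)$. Moreover,

$$B^{h(l)}\le s_{B^l}(y^h)\le2B^{h(l)},\qquad l=0,\dots,m.\tag{9}$$

The upper bound is the term $i=l$ of the minimum. The lower bound holds because $h(i)\ge h(l)$ for $i\ge l$, and $h(i)+l-i\ge h(l)$ for $i<l$.

Let $\mathbf 1_k\in\mathbb R^d$ be the indicator vector of the first $k$ coordinates, and put

$$w^h:=\sum_{i=0}^mB^{-h(i)}\mathbf 1_{B^i},\qquad\omega_h(z):=\sum_{i=0}^mB^{-h(i)}s_{B^i}(z).$$

Then $\omega_h$ is an invariant norm whose unit ball $W_h$ is a polytope. We have $(w^h)^\top z\le\omega_h(z)$ for all $z$, with equality when the coordinates of $z$ are nonnegative and nonincreasing. By (9),

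$$\omega_h(y^h)\le2(m+1).\tag{10}$$

Since $B^j\ge jB$ for integers $j\ge1$, (9) also gives

$$(w^g)^\top y^h\ge\sum_{i=0}^mB^{h(i)-g(i)}\ge B\,e(h,g)\ge qB\quad\text{for distinct }g,h\in\mathcal A.\tag{11}$$

All the vectors involved are nonnegative, and any $l\in\mathcal A$ differs from at least one of two distinct paths. Hence

$$(w^g+w^h)^\top y^l\ge qB\quad\text{and}\quad(w^l)^\top(y^g+y^h)\ge qB\qquad(g,h,l\in\mathcal A,\ g\ne h).\tag{12}$$

Suppose now that one of the tasks can be solved with factor $C$. In each case we show that $qB\le4C(m+1)$, which is (8).

**[Task (E)]** Apply Lemma 3.1 to the vectors $y^h$, $h\in\mathcal A$. The procedure returns the same function $R$ on $P$ and on some $P_l$.

By (12) and $w^l\ge0$, every point $z$ in the set $K$ of $P$ satisfies $\omega_l(z)\ge(w^l)^\top z\ge qB/2$. On the other hand, $y^l$ is a row of $P_l$. From (3) and (10) we get

$$\frac{qB}{2}\le\rho(W_l)\le R(W_l)\le C\rho_l(W_l)\le2C(m+1).$$

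**[Task (T)]** Consider the program with rows $y^h$, $h\in\mathcal A$. By (3) and (10), $\rho(W_h)\le2(m+1)$ for every $h\in\mathcal A$.

There are $N+1$ paths and only $N$ points. So one point $z\in K$ satisfies $\omega_g(z)\le2C(m+1)$ and $\omega_h(z)\le2C(m+1)$ for two distinct paths $g,h$. By (12) and $w^g+w^h\ge0$,

$$qB\le(w^g+w^h)^\top z\le\omega_g(z)+\omega_h(z)\le4C(m+1).$$

**[Task (S)]** Consider the program with rows $w^g+w^h$, $g\ne h$. The support function of the invariant polytope $W_l^\circ$ is $\omega_l$. Since $y_d^l>0$, the vector $y^l$ is a positive multiple of $\hat x^l$ for some $x^l\in\mathbb R^n$. By (12) this point is feasible, and (2), (10) and (12) give

$$\rho(W_l^\circ)\ge r_{W_l^\circ}(x^l)\ge\frac{qB}{2(m+1)}.$$

Again, one of the $N$ solutions, say $x$, serves two distinct paths $g,h$. Put $\tau:=\min_jv_j^\top\hat x$. Both $\tau/\omega_g(\hat x)$ and $\tau/\omega_h(\hat x)$ are at least $qB/(2C(m+1))$. In particular, $\tau>0$. As $w^g+w^h$ is a row,

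$$\tau\le(w^g+w^h)^\top\hat x\le\omega_g(\hat x)+\omega_h(\hat x)\le\frac{4C(m+1)}{qB}\,\tau.$$

This proves the inequality in the third case.

Each program used has at most $\binom{N+1}{2}+1\le N^2+1$ rows, which completes the proof. □

Combining the two theorems gives the main result.

**Corollary 3.1** (Exact exponents) *Let $d\ge2$ and $m\ge1$. If $1\le N<V_m^+$, then $\gamma_N(d)\ge d^{1/m}/(8(m+1))$. Consequently, if $V_m^-\le N<V_m^+$, then*

$$\frac{d^{1/m}}{8(m+1)}\le\gamma_N(d)\le d^{1/m}.$$

*This applies to $N=\lfloor2^m/(m+1)\rfloor$ whenever $m+1$ is not a power of two.*

*Proof* For $d\ge2^m$, the lower bound is Theorem 3.1 with $q=1$, since $\lfloor d^{1/m}\rfloor\ge d^{1/m}/2$. For $d<2^m$, it follows from $\gamma_N(d)\ge1$. The upper bound is Theorem 2.1. If $m+1$ is not a power of two, then $2^m/(m+1)$ is not an integer, and (4) gives the last assertion. □

The first cases are as follows.

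| $N$ | 1 | 3 | 5 | 9 | 28 | 51 | 93 |
|---|---|---|---|---|---|---|---|
| Order of $\gamma_N(d)$ | $d^{1/2}$ | $d^{1/4}$ | $d^{1/5}$ | $d^{1/6}$ | $d^{1/8}$ | $d^{1/9}$ | $d^{1/10}$ |

We next prescribe the factor. For $C>1$, let $N(d,C)$ be the least $N$ with $\gamma_N(d)\le C$.

**Corollary 3.2** (Polynomial factors) *Fix $\theta\in\,]0,1[$ and let $m:=\lceil1/\theta\rceil$. For all sufficiently large $d$,*

$$\frac{2^{m-1}}{m}\le N(d,d^\theta)\le\frac{2^m}{m+1}.$$

*Proof* The upper bound follows from Theorem 2.1 and (4), because $1/m\le\theta$. We also have $m\ge2$ and $\theta<1/(m-1)$, so $d^\theta<d^{1/(m-1)}/(8m)$ for large $d$. Corollary 3.1 with $m-1$ in place of $m$ then gives $N(d,d^\theta)\ge V_{m-1}^+\ge2^{m-1}/m$. □

**Corollary 3.3** (Large constant factors) *For all $C>1$ and $d\ge2$, we have $N(d,C)\le d^{1/\log_2C}$. As $C\to\infty$,*

$$\liminf_{d\to\infty}\frac{\log N(d,C)}{\log d}\ge\frac{1}{\log_2C}\Big(1-O\Big(\frac{\log\log C}{\log C}\Big)\Big).$$

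*Proof* For the upper bound, use Theorem 2.1 with $m:=\lceil\log d/\log C\rceil$, and note that $2^m/(m+1)\le2^{m-1}\le d^{1/\log_2C}$.

For the lower bound, fix a large $C$, let $d$ be large, and put

$$\delta:=\frac1{\log_2C},\qquad B_0:=\Big\lceil\frac{5C}{\delta}\Big\rceil,\qquad m:=\Big\lfloor\frac{\log d}{\log B_0}\Big\rfloor,\qquad q:=\lceil\delta(m+1)\rceil.$$

The right-hand side of (8) is at least $\delta B_0/4>C$. So (7) fails for $N=N(d,C)$. By (4) and the inequality $\binom ab\le(\mathrm ea/b)^b$,

$$\log_2N(d,C)\ge m-\log_2(m+1)-\log_2\binom{2m+2q}{2q-2}\ge m\big(1-O(\delta\log(1/\delta))\big)$$

for all large $d$, with an absolute implied constant. Since $\log_2B_0=\log_2C+O(\log\log C)$, the assertion follows. □

## 4 Conclusions

For sign- and permutation-invariant uncertainty sets, the exact radius formula can be replaced by a minimum of at most $2^m/(m+1)$ terms at the cost of a factor $d^{1/m}$. Each term comes from one linear program. Any number of evaluations, terms or solutions below $2^m/(m+1)$ loses a factor of at least this order in the worst case, for fixed $m$. For evaluations, this remains true for adaptive deterministic procedures that query arbitrary uncertainty sets.

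The exponent of $\gamma_N(d)$ is determined here only when $V_m^-\le N<V_m^+$ for some $m$. For the other values of $N$ a gap remains. The first open case is $N=2$, where our bounds have orders $d^{1/4}$ and $d^{1/3}$.

## Appendix

*Proof of Lemma 2.3* Suppose first that $F(0),\dots,F(m)$ are pairwise distinct modulo $1$. For $c\in\mathbb R$, put $h_c(i):=\lfloor F(i)-c\rfloor$. Since $0\le F(i+1)-F(i)\le1$, the map $h_c$ is a path.

As $c$ increases through $\mathbb R$, the rank of $h_c$ decreases from $+\infty$ to $-\infty$. No two coordinates jump at the same value of $c$, so the rank falls in steps of one. Hence $h:=h_c$ has rank $r$ for some $c$.

The function $F-c-h$ takes values in $[0,1]$ at the integers. On each interval $[i,i+1]$ it is monotone: it is nondecreasing if $h$ has slope $0$ there, and nonincreasing if $h$ has slope $1$. It therefore takes values in $[0,1]$ on all of $[0,m]$.

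For general $F$, fix an irrational $\beta\in\,]0,1[$ and put

$$F_\eta(t):=(1-\eta)F(t)+\eta\beta t,\qquad 0<\eta<1.$$

Each $F_\eta$ is nondecreasing and $1$-Lipschitz. For $i\ne j$, the difference $F_\eta(i)-F_\eta(j)$ is an affine function of $\eta$. It is either nonconstant or equal to the irrational number $\beta(i-j)$, so it is an integer for only finitely many $\eta\in\,]0,1[$.

The first case thus applies to $F_\eta$ along a sequence $\eta\to0$, and yields $h_\eta\in L(m,r)$ and $c_\eta\in\mathbb R$. The set $L(m,r)$ is finite, so we may pass to a subsequence on which $h_\eta=h$ is constant. The inequalities at $t=0$ show that $c_\eta$ is bounded, and we may assume that $c_\eta\to c$. Passing to the limit gives $h\le F-c\le h+1$ on $[0,m]$. □
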